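# Encoding Regular Languages in Recurrent Neural Networks with Bounded Weight Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Omlin and Giles turns a deterministic finite-state automaton (DFA) into a second-order sigmoidal network with weights $0$ and $\pm H$. Its worst-case guarantee for $n$ states requires $H$ to exceed a bifurcation value $H_0(n)\sim 2\ln n$. We ask what strength is needed if the algorithm is left unchanged but may be given any DFA for the language. The answer depends only on the number $m$ of input symbols. For $m\ge4$, every $H>H_0(m)$ suffices for all regular languages, with $O(n)$ neurons. This threshold is optimal up to an additive $O(\ln^2 m/m)$, even against automata of unlimited size, and it is exact if the inhibitory self-connections are omitted. For binary languages, $H=8.5$ suffices. Unreachable states are indispensable: without them some languages need $H\ge2\ln n$. A uniformly random DFA needs $\ln n$ plus a term whose limit law we determine. Finally, a different readout achieves bounded strength with $4n+o(n)$ neurons and no delay, even when every weight is wrong by ten percent.

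**Key Words and Phrases:** Automata, knowledge encoding, recurrent neural networks, stability, state splitting, weight strength

## 1. Introduction

**1.1. Motivation.** A sigmoidal neuron is never completely off. When a network has one neuron for each state of a DFA, the inactive neurons emit small residual signals, and these add up. The usual remedy is to strengthen the weights until each residual signal is of order $1/n$. Large weights, however, are hard to realize in analog hardware, and they flatten the gradients needed for later training.

The purpose of such a network is to recognize a language, and a language has infinitely many automata. We therefore ask: *how much weight strength does a regular language need, if we may choose the automaton that is encoded?* We show that one strength serves all languages over a given alphabet, and we locate the least such strength.

**1.2. Background.** We study the encoding of Omlin and Giles [1996a]. Their worst-case theorem requires $H>H_0(n)$. Their refinement for sparse automata still requires residual signals of order $1/n$, and hence $H\ge2\ln n-O(1)$. Their experiments found extreme DFAs for which $H$ must grow, but suggested that $H\approx6$ suffices for random DFAs of any size [Omlin and Giles 1996b].

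Carrasco et al. [2000] gave sufficient weights for several related encodings, one of which has no inhibitory self-connections. These weights also grow with $n$. Carrasco et al. [1999] replaced the DFA by a nondeterministic automaton in order to save neurons. We know of no earlier work that chooses the automaton to reduce $H$, and of no lower bound on $H$ that applies to all automata for a language.

Several of our tools are classical. Splitting states according to an approximate eigenvector comes from constrained coding [Adler et al. 1983]. Cancelling an offset against an idle replica is common practice in analog design. Hiding delay by looking ahead over possible inputs goes back to Arden [1961] and Ullman and Weiner [1969]. Grouping states with identical look-ahead tables adapts a device of Lupanov [1956].

## 2. Finite-State Automata

A DFA $M=\langle\Sigma,Q,q_0,F,\delta\rangle$ has $m=|\Sigma|$ symbols and $n=|Q|$ states. Its states need not be reachable from $q_0$. Two DFAs are *equivalent* if they accept the same language. We put $\epsilon(q)=1$ for $q\in F$ and $\epsilon(q)=-1$ otherwise.

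To *split* $M$, replace each state $q$ by $c_q\ge1$ copies, each accepting exactly when $q$ is. Direct the $a$-transition of each copy of $p$ to any copy of $\delta(p,a)$, and start in a copy of $q_0$. The result is equivalent to $M$. The number of transitions to be shared among the copies of $q$ is

$$(Ac)_q=\sum_{(p,a):\ \delta(p,a)=q}c_p .$$

**Lemma 2.1.** *For every real $D>m$ there are integers $c_q\ge1$ with $Ac\le Dc$ and $\sum_qc_q\le Dn/(D-m)$.*

*Proof.* Begin with all $c_q=1$. While some $q$ has $(Ac)_q>Dc_q$, increase $c_q$ by one. The entries of $Ac$ never decrease, so $D(c_q-1)\le(Ac)_q$ holds throughout. With $N=\sum_q c_q$, summing over $q$ gives $D(N-n)\le mN$. This bounds $N$ and shows that the process stops. □

## 3. Second-Order Networks

**3.1. Network Construction.** For a weight strength $H>0$, let

$$h(s)=\frac1{1+e^{H(1/2-s)}},\qquad \eta=h(0).$$

The network of $M$ has a signal $x_i$ for each state $i$. Initially $x_{q_0}=1$ and all other signals are $0$. On symbol $a$, the signals become

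$$x_i'=h\Big(\sum_{j:\ \delta(j,a)=i}x_j\;-\;\alpha\,[\delta(i,a)\ne i]\,x_i\Big).\tag{1}$$

The bracket is $1$ if its condition holds and $0$ otherwise. We call the argument of $h$ the *net input*. The encoding of Omlin and Giles has $\alpha=1$, and $\alpha=0$ omits its inhibitory self-connections. Our statements cover both values unless one is specified.

In the same step, a response neuron computes $h(R)$, where

$$R=\sum_j\epsilon(\delta(j,a))\,x_j\tag{2}$$

is the *score*. A nonempty string is accepted if its last score exceeds $1/2$. The empty string is classified correctly by initialization.

**3.2. The Strength Needed for an Alphabet.** The *current* state is the state of $M$ after the symbols read so far.

*Definition 3.2.1.* The network is *stable* if, after every string, the current state has signal above $1/2$ and every other state has signal below $1/2$. The DFA $M$ *works at* $H$ if its network is stable and accepts $L(M)$.

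*Definition 3.2.2.* $H^*(m)$ is the infimum of the strengths $H$ such that every regular language over $m$ symbols has a DFA that works at $H$.

This weak notion of stability makes our lower bound stronger. Our constructions achieve the levels $0.9$ and $0.06$ in place of $1/2$.

## 4. Analysis

**4.1. Overview.** Residual signals accumulate in two places: at states where many transitions meet, and at the response neuron. After collecting facts about $h$ in Section 4.2, we cancel the second accumulation with an unreachable copy of the automaton (Section 4.3). We control the first by splitting states until about $m$ transitions enter each one (Section 4.4).

Section 4.5 shows that no choice of automaton does substantially better. An automaton that remembers its last $k$ symbols must forget one symbol per step, and so must concentrate residual signal by a factor of $m$ per step.

Sections 4.6 and 4.7 show that the strength must grow for automata without unreachable states and for random automata. Section 4.8 treats imprecise weights.

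**4.2. Fixed Points of the Discriminant.** The function $h$ is increasing and satisfies $h'=Hh(1-h)$. On $s\le1/2$ it is convex, and its values do not increase with $H$. Moreover,

$$h(s+u)\le e^{Hu}h(s)\qquad(u\ge0).\tag{3}$$

Define

$$\lambda(H)=\max_{0\le s\le1/2}\frac{s}{h(s)} .$$

Since $s/h(s)=s+se^{H(1/2-s)}$, the function $\lambda$ is continuous and nondecreasing, and it is strictly increasing where it exceeds $1$. For $H\ge2$,

$$\frac{e^{H/2-1}}{H}\le\lambda(H)\le\frac{e^{H/2-1}}{H}+\frac12 .\tag{4}$$

For $D\ge2$, let $H_0(D)$ be the solution of $\lambda(H)=D$. This is the strength at which $x\mapsto h(Dx)$ acquires a low fixed point, called $H_0^-(D)$ by Omlin and Giles [1996a, Lemma 5.6.2]. From (4),

$$H_0(D)=2\ln D+2\ln\ln D+2+2\ln2+o(1),$$

and also $7<H_0(3)<8.5$, $H_0(4)>8$ and $\lambda(8)>2$.

**Lemma 4.2.1.** *Let $D\ge3$ and $H\ge H_0(D)$. The least fixed point $\phi$ of $x\mapsto h(Dx)$ satisfies $H\phi<1.07/D$. If $H>H_0(D)$, then $h(Db)<b$ for all $b$ slightly larger than $\phi$.*

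*Proof.* Some $s\in(0,1/2]$ has $h(s)\le s/D$. Since $h(0)>0$, we get $\phi\le s/D\le1/6$. The graph first meets the diagonal from above, so its slope there is at most one:

$$DH\phi(1-\phi)\le1 .$$

Thus $H\phi\le2/5$, and $H>7$ gives $\phi\le2/35$. Substituting again gives $H\phi\le35/(33D)<1.07/D$.

If $H>H_0(D)$, we can take $h(s)<s/D$. Convexity then gives $h(Db)<b$ for $\phi<b\le s/D$. □

**4.3. Cancellation of Residual Inputs.** The *blank run* $\bar x$ follows (1) on the same string as $x$, but starts with all signals equal to $0$.

*Definition 4.3.1.* A *ceiling* for $M$ at strength $H$ is a family of numbers $0<b_i\le3/(8H)$ such that

$$h\Big(\sum_{j:\ \delta(j,a)=i}b_j\Big)\le b_i\qquad\text{for all }i\text{ and }a.\tag{5}$$

The total residual signal may be of order $n$. The next lemma shows that all but a bounded amount of it also appears in the blank run.

**Lemma 4.3.2.** *Let $(b_i)$ be a ceiling at strength $H_1\ge7$, and let $\beta=\max_i b_i$. At every $H\ge H_1$ and after every string, with current state $p$:*

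1. *$x_p\ge0.9$, $x_i\le b_i$ for $i\ne p$, and $\bar x_i\le b_i$ for all $i$;*
2. *$\sum_{i\ne p}|x_i-\bar x_i|\le5\beta$.*

*Proof.* We have $\beta\le3/56<0.054$. Let $s^*<1/2$ be the point at which $h=\beta$ for strength $H_1$. All sums in (5) are at most $s^*$, so (5) remains true at every $H\ge H_1$. Since $H_1(1/2-s^*)=\ln((1-\beta)/\beta)>1$, we have for $s\le s^*$

$$h'(s)\le He^{-H(1/2-s^*)}\le H_1e^{-H_1(1/2-s^*)}=\frac{H_1\beta}{1-\beta}<\frac25 .\tag{6}$$

Both claims hold initially. Consider a step from $p$ to $p'$. A state $i\ne p'$ receives no positive input from $p$, so (5) gives $x_i'\le b_i$. The same argument applies to every state in the blank run. The net input of $p'$ is at least $0.9-\beta$, and $h(0.84)>0.9$ for $H\ge7$. This proves the first claim.

Let $E$ and $E'$ be the sums in the second claim before and after the step. If $p\ne p'$, then state $p$ contributes at most $\beta$ to $E'$. For $i\notin\{p,p'\}$, the net inputs in both runs are at most $s^*$ and do not involve state $p$. Each other signal occurs in at most two net inputs, with coefficient $\pm1$. By (6),

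$$E'\le\beta+\tfrac45E\le5\beta .\qquad\square$$

The *mirrored* automaton $M^\pm$ is the disjoint union of $M$ and a copy of $M$ in which accepting and rejecting states are interchanged. It keeps the start state of $M$. The copy is therefore unreachable, and $M^\pm$ is equivalent to $M$.

**Lemma 4.3.3.** *If $M$ has a ceiling at $H_1\ge7$, then $M^\pm$ works at every $H\ge H_1$.*

*Proof.* The neurons of the copy perform the blank run, so the network is stable by Lemma 4.3.2. Its score is

$$R=\sum_{j\in Q}\epsilon(\delta(j,a))(x_j-\bar x_j).$$

If $p$ is the current state before $a$ is read, then

$$\epsilon(\delta(p,a))\,R\ge0.9-\beta-5\beta>\tfrac12 .\qquad\square$$

**4.4. Upper Bounds on the Strength.**

**Theorem 4.4.1.** *Let $D>m\ge2$ be integers. Every DFA with $n$ states and $m$ symbols has an equivalent DFA with at most $2Dn/(D-m)$ states that works at every $H\ge H_0(D)$. In particular, $4n$ states suffice for $H\ge H_0(2m)$. For a binary alphabet, $6n$ states suffice for $H\ge8.5$.*

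*Proof.* Split according to Lemma 2.1, giving each copy at most $D$ incoming transitions. By Lemma 4.2.1, the constant family $b_i=\phi$ is a ceiling at $H_0(D)$. Apply Lemma 4.3.3. □

This argument stops at $H_0(m+1)$. To reach $H_0(m)$, we let only a few copies take $m+1$ transitions. We then dilute their excess signal before it can meet any other excess.

**Theorem 4.4.2.** *Let $m\ge4$ and $H_1>H_0(m)$. There is a constant $C=C(m,H_1)$ such that every DFA with $n$ states and $m$ symbols has an equivalent DFA with at most $Cn$ states that works at every $H\ge H_1$.*

*Proof.* We construct a ceiling at $H=H_1$. By Lemma 4.2.1, choose $b$ with $h(mb)<b$ and $Hb\le0.27$. By (3) and convexity of the exponential,

$$h(mb+u)\le be^{0.27u/b}\le b+(e^{0.27}-1)u\le b+\frac u3\qquad(0\le u\le b).\tag{7}$$

Choose $T\ge1$ with

$$h(mb+3^{-T}b)\le b.\tag{8}$$

Put $K=(m+1)^{T+1}$, and take $c$ from Lemma 2.1 with $D=m+1/K$.

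Make $Kc_q$ copies of each state $q$. For $j=1,\dots,T+1$, assign *rank* $j$ to $(A^{j-1}c)_q$ of them, and leave the others unranked. There are enough copies because $A^{j-1}c\le(m+1)^{j-1}c$ and $\sum_{j=0}^{T}(m+1)^j\le K$.

For $j\le T$, exactly $(A^jc)_q$ transitions lead from copies of rank $j$ to copies of $q$. Match these bijectively with the copies of $q$ that have rank $j+1$. Distribute the remaining transitions so that, in total, a copy of rank $1$ receives at most $m+1$ transitions and any other copy receives at most $m$. This is possible because the total capacity is

$$Kmc_q+c_q\ge K(Ac)_q .$$

Give a copy of rank $j\le T$ the value $b(1+3^{-j})$, and give every other copy the value $b$. The values entering a copy then sum to at most $mb+3^{1-j}b$ if it has rank $j$, and to at most $mb$ if it is unranked. Hence (5) follows from (7) and (8). All values are at most $4b/3\le0.36/H$, so they form a ceiling.

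The split automaton has at most $K(Km+1)n$ states. Lemma 4.3.3 completes the proof. □

**4.5. A Lower Bound for All Equivalent Automata.** A lower bound must allow for uneven splitting. It must also allow for arbitrary unreachable states, which could raise a neuron's signal in order to suppress it one step later through self-inhibition. The following argument covers both.

For $k\ge2$, let $L_k$ consist of the strings of length greater than $2k$ whose last symbol equals the symbol $k$ positions earlier.

**Lemma 4.5.1.** *Suppose that some DFA for $L_k$ has a stable network at some strength at most $H$, where $H\ge8$. Then, with $\lambda=\lambda(H)$,*

$$m\le(eH)^{1/k}\,\lambda\exp\!\big(\alpha eH^2/\lambda\big).$$

*Proof.* Throughout, $h$ and $\eta$ refer to the strength $H$. At a smaller strength, the discriminant is only larger on $s\le1/2$.

*Step 1: a shrinking sequence of sets.* For $|v|\le k$, let $P(v)$ be the set of states reached by strings of length at least $2k$ that end in $v$. These sets are nonempty, and symbol $a$ maps $P(v)$ into $P(va)$ when $|v|<k$. Let $P_0$ be the set for the empty string $v$.

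Suppose two such strings differ at position $i$ of their last $k$ symbols. Append any $i-1$ symbols, followed by the first string's symbol at that position. Exactly one of the results lies in $L_k$. Thus the $m^k$ sets $P(v)$ with $|v|=k$ are disjoint.

Fix $v=v_1\cdots v_k$ with $|P(v)|\le m^{-k}|P_0|$. Put $P_\ell=P(v_1\cdots v_\ell)$ and $D_\ell=|P_\ell|/|P_{\ell+1}|$. Then

$$D_0D_1\cdots D_{k-1}\ge m^k.\tag{9}$$

*Step 2: consequences of stability.* From each state of $P_0$, some single symbol leads to acceptance. Therefore no string of length at most $k+1$ leads into $P_0$. During the first $k+1$ steps, all signals and net inputs in $P_0$ are consequently below $1/2$. By (1), each state of $P_0$ receives positive input less than $1$ in each of these steps.

The next symbol could always be $v_{j+1}$, which sends all of $P_j$ into $P_{j+1}$. Hence, after any string of length at most $k$,

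$$\sum_{i\in P_j}x_i<|P_{j+1}|\qquad(0\le j<k).\tag{10}$$

*Step 3: a recurrence.* Feed the network an arbitrary symbol followed by $v$. At time $\ell+1$, let $X_\ell$ be the mean signal on $P_\ell$, and let $Y_\ell$ be the mean signal on $P_{\ell+1}$. Put $s_\ell=D_\ell X_\ell$. Then $X_0\ge\eta$, and (10) gives

$$s_\ell<1\quad(\ell\le k-1),\qquad Y_\ell<1/D_{\ell+1}\quad(\ell\le k-2).$$

When $v_{\ell+1}$ is read, the mean net input on $P_{\ell+1}$ is at least $s_\ell-\alpha Y_\ell$, because states outside $P_\ell$ can only add positive input. All these net inputs lie in the region where $h$ is convex. Jensen's inequality and (3) give

$$X_{\ell+1}\ge h(s_\ell-\alpha Y_\ell)\ge e^{-\alpha H/D_{\ell+1}}\,h(s_\ell)\qquad(\ell\le k-2).\tag{11}$$

*Step 4: telescoping.* The definition of $\lambda$ gives $\lambda\eta\le1/2$. Taking $s=1/H$ in that definition and using (3) gives $\lambda\eta\ge1/(eH)$. Put

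$$p_\ell=\max(s_\ell,\lambda\eta)\in[\lambda\eta,1].$$

We have $h(s)\ge s/\lambda$ on $[0,1/2]$ by definition, and on $[1/2,1]$ because $\lambda>2$. Also $h(s)\ge\eta$ for $s\ge0$. Thus $h(s_\ell)\ge p_\ell/\lambda$. Since $p_{\ell+1}\ge D_{\ell+1}X_{\ell+1}$, inequality (11) yields

$$D_{\ell+1}\le\lambda\,e^{\alpha H/D_{\ell+1}}\,\frac{p_{\ell+1}}{p_\ell}.\tag{12}$$

Let $\Lambda=\lambda\exp(\alpha eH^2/\lambda)$. We claim that $D_{\ell+1}\le\Lambda p_{\ell+1}/p_\ell$. If $D_{\ell+1}\ge\lambda^2\eta$, then $H/D_{\ell+1}\le eH^2/\lambda$, and the claim follows from (12). Otherwise it follows from $p_{\ell+1}/p_\ell\ge\lambda\eta$.

Finally, $D_0\le p_0/\eta$. Multiplying these inequalities and using (9), we obtain

$$m^k\le\Lambda^{k-1}/\eta\le eH\Lambda^k.\qquad\square$$

We can now answer the question of Section 1.1.

**Theorem 4.5.2.** *Let $m\ge4$. For the encoding of Omlin and Giles,*

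$$H_0(m)-O\!\left(\frac{\ln^2m}{m}\right)\le H^*(m)\le H_0(m).$$

*Without the inhibitory self-connections, $H^*(m)=H_0(m)$ exactly. In both cases,*

$$H^*(m)=2\ln m+2\ln\ln m+2+2\ln2+o(1).$$

*Proof.* The upper bound is Theorem 4.4.2. Suppose every regular language has a DFA that works at some fixed $H'\le H_0(m)$, and put $H=\max(H',8)$. Letting $k\to\infty$ in Lemma 4.5.1 gives

$$m\le\lambda\exp(\alpha eH^2/\lambda).\tag{13}$$

For $\alpha=0$, this says $H\ge H_0(m)$. Since $H_0(m)>8$, it follows that $H'\ge H_0(m)$.

For $\alpha=1$, the ratio $H^2/\lambda(H)$ is bounded on $[8,\infty)$, so (13) gives $\lambda=\Omega(m)$. Since $H=O(\ln m)$, a second use of (13) gives $\ln\lambda\ge\ln m-O(\ln^2m/m)$. By (4),

$$\ln\lambda(H)=H/2-1-\ln H+O(1/m),$$

and the same holds at $H_0(m)$. The function $H/2-\ln H$ has derivative at least $3/8$ on $[8,\infty)$. Hence $H\ge H_0(m)-O(\ln^2m/m)$. For large $m$ this exceeds $8$, so $H'=H$. The finitely many remaining $m$ are absorbed in the constant. □

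**4.6. Automata without Unreachable States.** Deleting unreachable states does not change a language, but it can force an unbounded increase in strength.

**Theorem 4.6.1.** *Let $n\ge5$ and $L=\{a^t:t\equiv2\pmod n\}$, over any alphabet containing $a$. If every state of a DFA for $L$ is reachable and its network accepts $aa$, then $H>2\ln(2n-9)$.*

*Proof.* Let $N\ge n$ be the number of states reached by powers of $a$. They are reached by $a^0,\dots,a^{N-1}$. Let $P$ of them have an accepting $a$-successor, so that $P\le N/n+1$. Every other state accepts no string and contributes negatively to the score.

After the first $a$, all signals except those of $q_0$ and $\delta(q_0,a)$ equal $\eta$. The score of $aa$ is therefore at most

$$1+(P-1)\eta-(N-P-1)\eta\le1-(n-4)\eta .$$

Acceptance requires $(n-4)\eta<1/2$, that is, $e^{H/2}>2n-9$. □

**4.7. Analysis for Random Automata.** Fix $m$. Choose all transitions of an $n$-state DFA independently and uniformly, and let each state be accepting independently with probability $1/2$. Let $H_c$ be the infimum of the strengths above which its network always accepts exactly $L(M)$.

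**Theorem 4.7.1.** *Let $G_0$ and $G_a$, $a\in\Sigma$, be independent standard normal variables. As $n\to\infty$, the difference $H_c-\ln n$ converges in distribution to $2\ln V$, where*

$$V=\max_{a\in\Sigma}\ \max\big\{-2(G_0+G_a),\ \tfrac23(G_0+G_a)\big\}.$$

*Proof.* Put $Z_a=n^{-1/2}\sum_j\epsilon(\delta(j,a))$, and let $\bar\epsilon$ be the mean of the signs $\epsilon(q)$. Given the signs, the $mn$ summands are independent, with mean $\bar\epsilon$ and variance $1-\bar\epsilon^2$. Also, $\sqrt n\,\bar\epsilon$ tends to a standard normal variable. The central limit theorem therefore gives $(Z_a)\to(G_0+G_a)$ jointly. Thus

$$V_n=\max_a\max\{-2Z_a,\tfrac23Z_a\}$$

converges in distribution to $V$, which is almost surely positive.

With probability tending to one, the following hold.

1. Under each symbol, every state has at most $\ln n$ predecessors, and at most $\sqrt n$ states loop. This follows from a union bound and Markov's inequality.
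2. We have $|\sum_j\epsilon(\delta(j,u))|\le n^{2/3}$ for all $u$ of length one or two. Given transitions satisfying item 1, each sum has mean zero and variance at most $n\ln^2n$.
3. For each $a$, some string $a^t$ with $t\ge2$ is accepted and another is rejected. Indeed, the first $\lceil\ln n\rceil$ powers of $a$ reach distinct states with probability tending to one.

Assume these properties and fix a constant $C$. The estimates below are uniform over all strings and all $H\ge\ln n-C$, where $\eta=O(n^{-1/2})$.

By (3), the constant family $2\eta$ is a ceiling for large $n$. Lemma 4.3.2 applies, and the current signal is at least $h(0.84)=1-o(1)$. For nonempty $w$, with $\bar x$ the blank run after $w$,

$$R(wa)=\epsilon(\delta(q_0,wa))+\sum_j\epsilon(\delta(j,a))\,\bar x_j+o(1).\tag{14}$$

After one symbol, $\bar x_j=\eta$. At all later times, $\bar x_j=\eta+O(H\eta^2\ln n)$. Suppose $|w|\ge2$ and $w$ ends in $a'$, and let $d_j$ be the number of $a'$-predecessors of $j$. Substituting the last estimate into (1) and expanding $h$ at $0$ gives

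$$\bar x_j=\eta+h'(0)\,\eta\,\big(d_j-\alpha[\delta(j,a')\ne j]\big)+O(H^2\eta^3\ln^2n).$$

Now $\sum_j\epsilon(\delta(j,a))d_j=\sum_i\epsilon(\delta(i,a'a))$. By items 1 and 2, the middle terms contribute $O(H\eta^2n^{2/3})=o(1)$ to (14). The remainders contribute $O(nH^2\eta^3\ln^2n)=o(1)$. Hence

$$R(wa)=\epsilon(\delta(q_0,wa))+\eta\sqrt n\,Z_a+o(1).$$

Strings of length one are always classified correctly. By item 3, for each fixed $\zeta>0$ and large $n$, the network is therefore correct if $\eta\sqrt n\,V_n<1-\zeta$, and incorrect if $\eta\sqrt n\,V_n>1+\zeta$.

Since $\eta=(1+o(1))e^{-H/2}$, we get $H_c=\ln n+2\ln V_n+o(1)$ whenever $2\ln V_n>1-C$. Letting $C\to\infty$ proves the theorem. □

Thus no constant strength suffices for random automata in this model. The growth is slow enough to escape notice in small experiments: for $n=100$ and $V=2$, the expression $\ln n+2\ln V$ is about $6$.

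**4.8. Analysis for Imprecise Weights.** Cancellation needs matched weights, and no choice of automaton avoids this. Suppose a DFA with $N$ states accepts $a'a$ and rejects $a''a$, and that the response weights may err by ten percent. The signal vectors after $a'$ and $a''$ differ in at most three coordinates, so the two exact scores differ by at most $3$. The errors can move either score by $(N-2)\eta/10$ in either direction. Correctness then forces $H\ge2\ln N-O(1)$.

Replacing the response neuron by a tree of bounded fan-in would delay the answer by order $\log n$ steps. The following readout needs neither cancellation nor delay.

A network is *tolerant* if its classifications remain correct under the following disturbances, chosen adversarially at each step. Every weight and bias is multiplied by its own factor in $[0.9,1.1]$, and a number in $[-H/10,H/10]$ is added to each neuron's weighted sum.

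**Theorem 4.8.1.** *Fix $m\ge2$ and $H\ge5\ln(40m^3)$. The language of every DFA with $n$ states and $m$ symbols is accepted by a tolerant second-order network with $4n+o(n)$ neurons. The weights lie in $\{-H,0,H\}$, all biases are $-H/2$, and the fan-out is at most $2m^2+1$ per symbol. The network takes one step per symbol and answers in the step that reads the last symbol.*

*Proof.* Put $f=2m^2$ and $r=2mf$. Let $d\ge1$ be least such that $K=f^d\ge\ln n$. Prefix the DFA with a chain of $d+2$ new states that advances to $q_0$ on any symbols. Split it by Lemma 2.1 with $D=2m$. The result has $N\le2(n+d+2)$ states, each with at most $2m$ incoming transitions.

The *type* of a state is the set of strings of length $d+2$ that it accepts. List the states of each type. For $0\le j\le d$, cut each list into consecutive *level-$j$ blocks* of $r^j$ states, the last block possibly being shorter.

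*Construction.* There are three kinds of neurons besides the response neuron.

- A *level-$j$ neuron* is a triple $(B,u,z)$, where $B$ is a level-$j$ block, $u\in\Sigma^j$ and $z\in\{1,\dots,f\}^j$. It should be on when the last $j$ symbols were $u$ and the state before them lay in $B$. Level $0$ consists of the states, connected as in (1) with $\alpha=0$. For $j<d$, on symbol $a$, the neuron $(B,u,z)$ sends weight $H$ to the $f$ neurons $(B',ua,zz')$, where $B'$ is the level-$(j+1)$ block containing $B$ and $1\le z'\le f$.
- A *constant neuron* has weight $H$ to itself on every symbol and should always be on.
- A *clamp* is a pair $(B,ua)$, where $B$ is a level-$d$ block, $u\in\Sigma^d$ and $a\in\Sigma$. On symbol $a$, it receives weight $H$ from the $K$ neurons $(B,u,z)$. On every symbol, it receives weight $-H$ from $K/2$ constant neurons of its own. It should be on when the last $d+1$ symbols were $ua$ and the state before them lay in $B$.

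On symbol $a$, the response neuron receives weight $H$ from each clamp $(B,u')$ such that $u'a$ belongs to the type of $B$. Initialize all neurons to their intended values, $0$ or $1$, after $d+2$ fictitious symbols have traversed the new chain. With the intended values, the response neuron receives an active input exactly when the string just completed belongs to the language.

*Tolerance.* Put $\varphi=1/(10r)=1/(40m^3)$. We show by induction that neurons meant to be on have signal at least $1-\varphi$, and that the others have signal at most $\varphi$. We also show that inactive clamps have signal at most $e^{-0.4HK}$.

Since $K\ge8$, there are at most $Nm^{d+1}\le e^{3K}$ clamps. Since $H>28$, the signals of all inactive clamps sum to less than $0.1$. A level neuron has at most $r$ inputs per symbol, so its inactive inputs also sum to at most $0.1$.

For any neuron other than a clamp, the disturbed sum, including the bias and divided by $H$, is therefore

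$$\le0.11-0.45+0.1=-0.24\quad\text{if it should be off},$$
$$\ge0.9\cdot0.99-0.55-0.1>0.24\quad\text{if it should be on}.$$

For a clamp, the corresponding bounds are

$$1.1K\varphi-0.891K/2-0.35\le-0.4K,\qquad 0.891K-0.55K-0.65>0.24 .$$

As $e^{-0.24H}\le\varphi$, the induction is complete.

*Size.* We have $K=O(\ln n)$ and $m^d\le\sqrt K$. The number $\tau$ of types is thus at most $2^{m^{d+2}}=n^{o(1)}$. Level $j$ has at most

$$(N/r^j+\tau)(mf)^j\le N2^{-j}+\tau K^{3/2}$$

neurons, so all levels together have at most $4n+o(n)$. The clamps and constant neurons number at most $m$ times the size of level $d$. This is $o(n)$, since $d\to\infty$. No neuron has more than $f+1$ outgoing weights per symbol. □

**4.9. Comparison with Other Methods.** Table I lists guarantees for arbitrary $n$-state DFAs over a fixed alphabet.

**Table I. Strength and size of DFA encodings**

| Method | Weight strength | Size |
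|---|---|---|
| Omlin and Giles [1996a] | at least $2\ln n-O(1)$ | $n+1$ neurons |
| Carrasco et al. [2000], second order | grows with $n$ | $O(n)$ neurons |
| Ullman and Weiner [1969], binary input | Boolean modules of fan-in $O(r)$ | $O(n^{1+O(1/\log r)})$ modules |
| Theorem 4.4.1, unchanged algorithm | $H_0(2m)$ | $4n+1$ neurons |
| Theorem 4.4.2, unchanged algorithm, $m\ge4$ | any $H>H_0(m)$ | $O(n)$ neurons |
| Theorem 4.8.1, imprecise weights | $5\ln(40m^3)$ | $4n+o(n)$ neurons |

If the network may be redesigned and its weights are exact, bounded strength is easy to obtain: drop the self-inhibition and subtract a constant signal $\eta$ from every input. The problem has substance when the algorithm is fixed or the weights are imprecise. In the latter case, imitating large weights by replicating every neuron costs order $n\log n$ neurons and $n\log^2n$ weights. Theorem 4.8.1 removes both logarithmic overheads.

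**4.10. Open Problems.** With self-inhibition, we have not determined $H^*(m)$ exactly for any fixed $m$. The binary case, where $H^*(2)<8.5$, is the most interesting. Our constant $C(m,H_1)$ diverges as $H_1$ decreases to $H_0(m)$, and we do not know the best trade-off between size and strength. Theorem 4.8.1 allows noise before the sigmoid but not after it. Whether linear size and zero delay are compatible with constant additive noise on the signals themselves remains open.

## 5. Conclusion

The growth of the weight strength in the Omlin–Giles encoding can be avoided by choosing the automaton. After splitting states and adding an unreachable mirror image, the same algorithm recognizes every regular language at linear size, with a strength that depends only on the alphabet. The least such strength is, up to a vanishing error, the original bifurcation value with the number of symbols in place of the number of states. Minimal automata do not share this property, and neither do random ones. With a look-ahead readout, bounded strength and linear size also survive constant relative errors in all weights.

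## References

Adler, R. L., Coppersmith, D., and Hassner, M. 1983. Algorithms for sliding block codes. *IEEE Trans. Inf. Theory 29*, 1, 5–22.

Arden, D. N. 1961. Delayed-logic and finite-state machines. In *Proceedings of the 2nd Annual Symposium on Switching Circuit Theory and Logical Design*, 133–151.

Carrasco, R. C., Forcada, M. L., Valdés-Muñoz, M. Á., and Ñeco, R. P. 2000. Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Comput. 12*, 9, 2129–2174.

Carrasco, R. C., Oncina, J., and Forcada, M. L. 1999. Efficient encodings of finite automata in discrete-time recurrent neural networks. In *Proceedings of the International Conference on Artificial Neural Networks*.

Lupanov, O. B. 1956. On rectifier and switching-and-rectifier schemes. *Dokl. Akad. Nauk SSSR 111*, 1171–1174.

Omlin, C. W., and Giles, C. L. 1996a. Constructing deterministic finite-state automata in recurrent neural networks. *J. ACM 43*, 6, 937–972.

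Omlin, C. W., and Giles, C. L. 1996b. Stable encoding of large finite-state automata in recurrent neural networks with sigmoid discriminants. *Neural Comput. 8*, 4, 675–696.

Ullman, J. D., and Weiner, P. 1969. Uniform synthesis of sequential circuits. *Bell Syst. Tech. J. 48*, 5, 1115–1127.
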